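# A Short Proof of the DiRECt Guarantee for Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does greedy testing lead to a good decision at nearly optimal cost? Chen et al. state that their algorithm DiRECt pays at most $2m\ln(1/p_{\min})+1$ times the optimal expected cost, where $m$ is the number of decisions and $p_{\min}$ is the smallest prior probability. Their proof combines a long derivative calculation with a general covering theorem that has since been refuted. We give a short, self-contained proof with the stated constant, for arbitrary priors, test costs and numbers of outcomes. Adaptive submodularity follows by comparing two sums term by term. The cost bound follows from one telescoping identity and one elementary integral. The same proof gives the graph-coloring refinement of the guarantee.

## 1 Introduction

A physician who orders tests does not need to determine the patient's condition exactly. She can stop once a single treatment suits every condition that remains possible. Reaching this point at minimum expected cost is the *Decision Region Determination* (DRD) problem [3], a nonmyopic form of optimizing value of information [2]. Chen, Javdani, Karbasi, Bagnell, Srinivasa and Krause [1] proposed the greedy algorithm DiRECt for this problem. Their main theorem bounds its approximation ratio by $2m\ln(1/p_{\min})+1$.

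**Related work.** The proof in [1] has two parts. The first establishes adaptive submodularity of the objective. It differentiates the marginal gain for two regions under a uniform prior, inducts on the number of regions, and refers to the analysis of the EC² algorithm [4] for general priors. The second part invokes the $\ln(Q/\eta)+1$ bound of Golovin and Krause [5] for adaptive submodular cover with quota $Q$ and gap $\eta$.

The second part is no longer available. Nan and Saligrama [6] found an error in the proof of the general bound, and Harris and Nagarajan [7] gave a counterexample to its statement. The bound holds for independent outcomes [8], but outcomes in DRD are correlated. For correlated outcomes, the bound of [9] depends on the number of tests. The closest valid result we know is the ratio $4(\ln(Q/\eta)+1)$ of Al-Thani, Cui and Nagarajan [10], which recovers the DiRECt guarantee up to a factor of four. Other guarantees for DRD [11], and a recent simple analysis for optimal decision trees [12], concern different algorithms.

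**Our contributions.** We prove the guarantee of [1] with its original constant, using no external result. We know of no earlier valid proof of that constant. Two steps keep the argument short:

1. We treat the product in the objective as a whole. This removes the derivatives, the induction on regions and the reduction to uniform priors.
2. We cut the greedy tree where the *price* of progress first exceeds a threshold. The resulting nodes are disjoint, so they can be charged directly to the optimal policy. This replaces the general covering theorem.

Several ingredients are borrowed. Adding one hypothesis at a time is a discrete form of the derivative method of [4, 1], and the edge estimate in Lemma 1(a) is essentially inequality (13) of [1]. Prices come from greedy set cover [13] and are used for stochastic cover in [8]. Integrating over price levels is in the spirit of the histogram argument of [14]. Comparison with a truncated optimal policy appears in [15, 10].

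## 2 Background and Problem Statement

**The Decision Region Determination problem.** An unknown hypothesis is drawn from a finite set $\mathcal H$ according to a prior $p$, with $p_{\min}=\min_h p(h)>0$. Write $p(S)=\sum_{h\in S}p(h)$. There are finitely many tests. Test $t$ costs $c(t)>0$ and has outcome $f_t(h)$ under hypothesis $h$. When $t$ is understood, let
$$S_x=\{h\in S: f_t(h)=x\}.$$
We say that $t$ *splits* $S$ if $f_t$ is not constant on $S$.

A policy chooses tests adaptively. Its *version space* is the set of hypotheses consistent with the outcomes so far. Given decision regions $\mathcal R_1,\dots,\mathcal R_m\subseteq\mathcal H$, a policy is *feasible* if its final version space always lies inside some region. As in [1], we assume that a feasible policy exists, so every hypothesis belongs to a region. Let $\pi^*$ be a feasible policy of minimum expected cost, and let $C(h)$ be the amount it pays under $h$. Thus
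$$\mathrm{cost}(\pi^*)=\sum_h p(h)\,C(h).$$

**Value of information.** The problem NVOI-NMU of [1] is an instance of DRD. Its hypotheses are the complete outcome vectors of positive probability, and $\mathcal R_d$ consists of those for which decision $d$ is $\varepsilon$-optimal. Decision $d$ has regret at most $\varepsilon$ exactly when the version space lies in $\mathcal R_d$. The results below therefore apply to both problems.

## 3 Analysis of Decision Region Edge Cutting

**The Noisy-OR construction.** DiRECt uses $r$ partitions of $\mathcal H$. In the basic version $r=m$. Partition $i$ has $\mathcal R_i$ as one class, and groups the other hypotheses according to the set of regions that contain them.

Graph $i$ joins every two hypotheses $h,h'$ in different classes of partition $i$ by an edge of weight $p(h)p(h')$. Let $W_i(S)$ be the total weight of its edges inside $S$, and put
$$F(S)=\prod_{i=1}^r W_i(S).$$
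For nonempty $S$, we have $F(S)=0$ exactly when $S$ lies in one class of some partition. Every class lies in a region, and every nonempty region is a class. Hence $F(S)=0$ exactly when $S$ lies in a region. If $F(\mathcal H)=0$, no test is needed, so assume $F(\mathcal H)>0$.

At version space $S$, the $i$th normalized EC² objective equals $1-W_i(S)/W_i(\mathcal H)$. The Noisy-OR objective of [1] is therefore $f_{DRD}=1-F(S)/F(\mathcal H)$. Up to the constant factor $1/F(\mathcal H)$, the expected gain of a test is
$$\Delta(t\mid S)=\sum_x \frac{p(S_x)}{p(S)}\,\bigl(F(S)-F(S_x)\bigr).\tag{1}$$
While $F(S)>0$, the greedy policy $\pi_{DRD}$ performs a test maximizing $\Delta(t\mid S)/c(t)$, with ties broken arbitrarily.

Set
$$\eta=p_{\min}^{2r},\qquad Q=2^{-r}.$$
Expanding the product shows that $F(S)$ is the total weight of the *tuples* $(e_1,\dots,e_r)$ in which each $e_i$ is an edge of graph $i$ inside $S$. A tuple weighs the product of its edge weights, which is at least $\eta$. In particular, $F$ is nondecreasing in $S$. Since $W_i(S)\le p(S)^2/2$, we also have
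$$F(S)\le Q\,p(S)^2,\tag{2}$$
and so $\eta\le F(\mathcal H)\le Q$.

**Lemma 1.** *Let $\emptyset\ne S\subseteq S'\subseteq\mathcal H$, and let $t$ be a test.*

*(a) $F(S)/p(S)\le F(S')/p(S')$.*

*(b) $\Delta(t\mid S)\le\Delta(t\mid S')$. Thus $f_{DRD}$ is adaptive submodular.*

*(c) If $F(S)>0$ and $t$ splits $S$, then $\Delta(t\mid S)\ge\eta$.*

All proofs are in Appendix B. The main result is Theorem 2 of [1].

**Theorem 2.** *With $m$ decision regions,*
$$\mathrm{cost}(\pi_{DRD})\le\bigl(2m\ln(1/p_{\min})+1\bigr)\,\mathrm{cost}(\pi^*).$$

**The bound under graph coloring.** Chen et al. also color the regions with $r$ colors, so that regions of equal color are disjoint, and use one partition per color. Its classes are the regions of that color, together with the remaining hypotheses grouped as before. Everything above applies unchanged. The next statement contains Theorem 3 of [1], with a slightly better additive term.

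**Theorem 3.** *With $r\ge1$ colors,*
$$\mathrm{cost}(\pi_{DRD})\le\Bigl(2r\ln\frac1{p_{\min}}+\frac32-r\ln2\Bigr)\mathrm{cost}(\pi^*)\le\Bigl(2r\ln\frac1{p_{\min}}+1\Bigr)\mathrm{cost}(\pi^*).$$

Theorem 2 is the case in which each region has its own color. The case $r=1$ gives the guarantee stated for EC² in [4].

**Charging to the optimal policy.** Suppose that at $S$ every test costs at least $\lambda$ per unit of gain. Then the optimal policy must pay for the weight remaining in $S$. We express this through the function
$$g(u)=\begin{cases}0,&u<\eta,\\ u,&\eta\le u\le Q,\\ 3Q/2,&u>Q.\end{cases}$$

**Lemma 4.** *Let $F(S)>0$ and $\lambda>0$. If $\lambda\,\Delta(t\mid S)\le c(t)$ for every test $t$, then*
$$p(S)F(S)\le\sum_{h\in S}p(h)\,g\bigl(C(h)/\lambda\bigr).$$

Both theorems follow by applying this lemma to the first greedy nodes whose price exceeds $\lambda$, and integrating over $\lambda$.

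## 4 Conclusion

The guarantees stated for DiRECt in [1] hold at full strength, although the general theorem originally used to derive them does not. Monotonicity of $F(S)/p(S)$ gives both diminishing returns and a minimum gain for every splitting test. A direct comparison of prices with the optimal policy then gives the bound.

## References

[1] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015. Numbering follows the version whose proofs are in its Appendix C.

[2] R. A. Howard. Information value theory. *IEEE Trans. Systems Science and Cybernetics*, 1966.

[3] S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell, and S. Srinivasa. Near optimal Bayesian active learning for decision making. In *AISTATS*, 2014.

[4] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010. arXiv:1010.3091.

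[5] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.

[6] F. Nan and V. Saligrama. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771, 2017.

[7] B. Harris and V. Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.

[8] L. Hellerstein, D. Kletenik, and S. Parthasarathy. A tight bound for stochastic submodular cover. *JAIR*, 71:347–370, 2021.

[9] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.

[10] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.

[11] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. arXiv:1606.01530.

[12] M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

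[13] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3):233–235, 1979.

[14] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.

[15] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 13(1), 2016.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $p(S)$ | prior mass of $S$ |
| $S_x$ | hypotheses in $S$ with outcome $x$ on the current test |
| $W_i(S)$ | weight of the edges of graph $i$ inside $S$ |
| $F(S)$ | $\prod_i W_i(S)$, the weight of the tuples inside $S$ |
| $\Delta(t\mid S)$ | expected decrease of $F$ from performing $t$ at $S$ |
| $C(h)$ | cost paid by $\pi^*$ under $h$ |
| $\eta,\ Q$ | $p_{\min}^{2r}$ and $2^{-r}$ |

## B Proofs

### B.1 Proof of Lemma 1

For (a) and (b), it suffices to take $S'=S\cup\{h\}$ with $h\notin S$.

(a) Let $q$ be the mass of the hypotheses in $S$ outside the class of $h$ in partition 1. Every edge of graph 1 has an endpoint outside that class, so $W_1(S)\le q\,p(S)$. Hence
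$$W_1(S')=W_1(S)+q\,p(h)\ \ge\ W_1(S)\,\frac{p(S')}{p(S)}.$$
Multiplying by the inequalities $W_i(S')\ge W_i(S)$ for $i\ge2$ proves (a).

(b) We check that no term of (1) decreases when $h$ is added to $S$.

If $x\ne f_t(h)$, then $S_x$ is unchanged. Write the term as
$$p(S_x)\left(\frac{F(S)}{p(S)}-\frac{F(S_x)}{p(S)}\right).$$
The first fraction does not decrease, by (a), and the second does not increase.

If $x=f_t(h)$, then $p(S_x)/p(S)\le 1$ does not decrease, because its numerator and denominator both grow by $p(h)$. The other factor, $F(S)-F(S_x)$, is the weight of the tuples inside $S$ that involve a hypothesis with outcome other than $x$. It is nonnegative and does not decrease either.

(c) Each nonempty $S_x$ is a proper subset of $S$, so (a) gives $F(S_x)\le F(S)\,p(S_x)/p(S)<F(S)$. At least one tuple is therefore lost, and $F(S)-F(S_x)\ge\eta$. Averaging over $x$ proves (c). ∎

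### B.2 Proof of Lemma 4

We first record an identity. Running any terminating policy on the hypotheses of a nonempty set $S$ produces a tree. We name each node by the nonempty set $V\subseteq S$ of hypotheses that reach it, and write $t_V$ for its test. (If $t_V$ does not split $V$, the node has one child with the same set.) By (1),
$$p(V)\Delta(t_V\mid V)=p(V)F(V)-\sum_x p(V_x)F(V_x).$$
Summing over the internal nodes gives
$$p(S)F(S)=\sum_{V\text{ internal}}p(V)\,\Delta(t_V\mid V)+\sum_{L\text{ leaf}}p(L)F(L).\tag{3}$$

Now let $S$ and $\lambda$ be as in the lemma. Under any $h\in S$, the policy $\pi^*$ performs some test $t$ that splits $S$. Otherwise its final version space would contain $S$ and have positive $F$. By Lemma 1(c),
$$C(h)\ge c(t)\ge\lambda\,\Delta(t\mid S)\ge\lambda\eta.$$
Thus the first case in the definition of $g$ does not occur. With $B=\{h\in S: C(h)>\lambda Q\}$, the claim becomes
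$$p(S)F(S)\le\sum_{h\in S}p(h)\min\{C(h)/\lambda,\,Q\}+\frac Q2\,p(B).\tag{4}$$
If $p(B)\ge2/3$, the right side is at least $\frac32Q\,p(B)\ge Q$, and (4) follows from (2). So assume $p(B)<2/3$.

Run $\pi^*$ from its start on the hypotheses of $S$, interrupting it just before any test that would take its total cost above $\lambda Q$. We bound the two sums in (3) for this tree.

*Internal nodes.* Lemma 1(b) gives $\Delta(t_V\mid V)\le\Delta(t_V\mid S)\le c(t_V)/\lambda$. Under $h$, the interrupted policy pays at most $\min\{C(h),\lambda Q\}$. Hence
$$\sum_{V}p(V)\Delta(t_V\mid V)\le\frac1\lambda\sum_V p(V)\,c(t_V)\le\sum_{h\in S}p(h)\min\{C(h)/\lambda,\,Q\}.$$

*Leaves.* A leaf at which $\pi^*$ has finished has $F(L)=0$. The interrupted leaves are disjoint subsets of $B$. By monotonicity of $F$, inequality (2) and $p(B)^2<4/9$,
$$\sum_L p(L)F(L)\le p(B)F(B)\le Q\,p(B)^3\le\frac Q2\,p(B).$$

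Adding the two estimates proves (4). ∎

### B.3 Proof of Theorems 2 and 3

Whenever $F(S)>0$, feasibility implies that some test splits $S$, and that test has positive gain by Lemma 1(c). Tests that do not split $S$ have zero gain. So the greedy policy always splits its version space, and its tree is finite.

Give each internal node $S$ of this tree the *price* $\lambda_S=c(t_S)/\Delta(t_S\mid S)$. Then
$$\mathrm{cost}(\pi_{DRD})=\sum_S p(S)\,c(t_S)=\int_0^\infty\ \sum_{S:\,\lambda_S>\lambda}p(S)\,\Delta(t_S\mid S)\ d\lambda.\tag{5}$$

Fix $\lambda>0$. Let $\mathcal M$ consist of the nodes of price above $\lambda$ that have no proper ancestor of price above $\lambda$. They are pairwise disjoint sets of hypotheses, and their subtrees contain every node counted in the integrand. By the greedy rule, each $S\in\mathcal M$ satisfies $\lambda\,\Delta(t\mid S)\le c(t)$ for all $t$. All terms of (3) are nonnegative, so applying (3) to these subtrees and then Lemma 4 gives
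$$\sum_{S:\,\lambda_S>\lambda}p(S)\,\Delta(t_S\mid S)\le\sum_{S\in\mathcal M}p(S)F(S)\le\sum_{h\in\mathcal H}p(h)\,g\bigl(C(h)/\lambda\bigr).\tag{6}$$

For each $h$, writing $C=C(h)>0$,
$$\int_0^\infty g(C/\lambda)\,d\lambda=\int_0^{C/Q}\frac{3Q}2\,d\lambda+\int_{C/Q}^{C/\eta}\frac C\lambda\,d\lambda=C\Bigl(\frac32+\ln\frac Q\eta\Bigr).$$
Substituting (6) into (5) therefore yields
$$\mathrm{cost}(\pi_{DRD})\le\Bigl(\frac32+\ln\frac Q\eta\Bigr)\mathrm{cost}(\pi^*)=\Bigl(2r\ln\frac1{p_{\min}}+\frac32-r\ln2\Bigr)\mathrm{cost}(\pi^*).$$
Since $r\ln2>1/2$, this proves Theorem 3. Giving each region its own color, so that $r=m$, proves Theorem 2. ∎
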